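\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bG}{\mathbf{\Gamma}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\toD}{\stackrel{\mathcal D}{\rightarrow}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
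\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title[Non-smooth statistics of random circulant matrices]
{Process convergence of non-smooth linear eigenvalue statistics of random
circulant matrices under a fourth moment condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove process convergence of the time dependent fluctuations of linear
eigenvalue statistics of circulant matrices generated by independent copies of a
centred real process. The process must have four moments and a H\"older bound on
the fourth moment of its oscillation; it may be discrete and may jump. The test
function must have at most exponential growth and an integrated H\"older modulus
of some positive exponent, and it must be smooth near the origin if the variance
of the entries vanishes at some time. Thus eigenvalue counts in discs and
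half-planes are covered when the variance is positive. The limit is the sum of a
multiple of the entry process and an independent Gaussian process. For centred
entries of finite positive variance, the fourth moment is necessary, already for
the class of smooth compactly supported test functions.
\end{abstract}

\maketitle

\section{Introduction and main results}

Given a function $f$ on the complex plane and an $n\times n$ matrix with
eigenvalues $\lambda_0,\ldots,\lambda_{n-1}$, the sum
\[
\sum_{k=0}^{n-1}f(\lambda_k)
\]
is called the \emph{linear eigenvalue statistic} with \emph{test function} $f$.
Central limit theorems for such sums go back to Arharov \cite{Ar} and Jonsson
\cite{Jo}. See \cite{BS,LP} for sample covariance and Wigner matrices, and
\cite{Ch09} for Toeplitz matrices. For circulant matrices, Adhikari and Saha
\cite{AS17,AS18} treated polynomials in $z$, first for Gaussian entries and then
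for independent entries with bounded moments of every order.

Li and Sun \cite{LS} studied time dependent fluctuations for band Toeplitz
matrices with Brownian entries. Our starting point is the theorem of Maurya and
Saha \cite{MS}: for circulant matrices with Brownian entries and $f(z)=z^p$,
$p\ge2$, the fluctuations converge as processes. Related patterns are treated in
\cite{BMS}. Recently Kumar, Maurya and Saha \cite{KMS} obtained process
convergence for a general class of symmetric patterns, with monomial test
functions and Brownian or Ornstein--Uhlenbeck entries. First order limits for
random walk entries are in \cite{BV}.

For a single circulant matrix, radial test functions are functions of the
periodogram of the entries. Fa\"y and Soulier \cite{FS} proved central limit
theorems for these, with a fourth cumulant term in the variance. For
discontinuous functions their Edgeworth expansions need a smoothness condition
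on the law of the entries. Angst and Poly \cite{AP} proved an analogous theorem
for random trigonometric polynomials, with a class of continuous test functions
and symmetric coefficients having six moments.

Here we prove process convergence for test functions that need not be analytic,
radial or continuous. The entry process need not be Gaussian, Markov or
continuous, and need not have a density.

Let $I\subset\R^d$ be a compact box. The main case is a time interval; further
coordinates allow us to index families of test functions. Probability spaces
are complete, so suprema of jointly measurable processes are measurable.

\begin{definition}\label{def:entry}
An \emph{entry process} is a jointly measurable real process
$\{X(t);t\in I\}$ with $\E X(t)=0$ and $\E X(t)^4<\infty$ such that, for some
$C>0$ and $\beta\in(0,1]$,
\begin{equation}\label{eq:A}
\E\sup_{s,t\in J}|X(s)-X(t)|^4\le C(\diam J)^\beta
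\quad\text{for every box }J\subset I.
\end{equation}
We write $r(s,t)=\E X(s)X(t)$, $v(t)=r(t,t)$ and
\[
\kappa(s,t)=\Cov\big(X(s)^2,X(t)^2\big)-2r(s,t)^2.
\]
\end{definition}

By Doob's inequality, every centred L\'evy process with four moments is an entry
process. So are fractional Brownian motion of any Hurst index, the centred
Ornstein--Uhlenbeck process, and a symmetric random sign that flips at Poisson
times.

Let $X_0,X_1,\ldots$ be independent copies of $X$ and let
$\omega=e^{2\pi\ii/n}$. The circulant matrix at time $t$ and its eigenvalues are
\[
C_n(t)=\frac1{\sqrt n}\big(X_{(j-i)\bmod n}(t)\big)_{i,j=1}^n,
\qquad
\lambda_k(t)=\frac1{\sqrt n}\sum_{j=0}^{n-1}X_j(t)\,\omega^{jk}.
\]
We allow the test function $f(t,z)=f_t(z)$ to depend on $t$. Let
$\osc_\epsilon f(t,z)$ be the oscillation of $f$ on
$\{(s,u)\in I\times\C:|s-t|<\epsilon,\ |u-z|<\epsilon\}$, and let $dz$ denote
area measure.

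\begin{definition}\label{def:test}
A Borel function $f:I\times\C\to\R$ is \emph{admissible} if, for some $C>0$ and
$\alpha\in(0,1]$,
\begin{enumerate}
\item[(i)] $|f_t(z)|\le Ce^{C|z|}$ for all $t$ and $z$;
\item[(ii)] $\int\osc_\epsilon f(t,z)\,e^{-C|z|}\,dz\le C\epsilon^\alpha$ for all
$t$ and $0<\epsilon\le1$;
\item[(iii)] either $v>0$ on $I$, or on some disc about the origin $f_t$ is a
$C^\infty$ function that does not depend on $t$.
\end{enumerate}
\end{definition}

Polynomials in $\Re z$ and $\Im z$ are always admissible. If $v>0$, so are
H\"older functions of any exponent, indicators of half-planes, and indicators of
bounded Borel sets whose boundary has upper box dimension less than two.

Let $\gamma_v$ be the law with density $p_v(z)=(\pi v)^{-1}e^{-|z|^2/v}$, and
$\gamma_0$ the point mass at $0$. We write $\gamma_v(h)=\int h\,d\gamma_v$, and
$\partial_1,\partial_2$ for the derivatives in $\Re z,\Im z$. When $v>0$,
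derivatives inside $\gamma_v(\cdot)$ are understood by moving them onto $p_v$.
Define
\begin{equation}\label{eq:w}
w_f(t)=\frac1{\sqrt n}\sum_{k=0}^{n-1}
\big\{f_t(\lambda_k(t))-\gamma_{v(t)}(f_t)\big\},
\end{equation}
where the dependence on $n$ is left implicit, and put
\[
a_f(t)=\gamma_{v(t)}(\partial_1f_t),\qquad
b_f(t)=\tfrac14\gamma_{v(t)}(\Delta f_t).
\]
Finally let $\Lambda=(\Gamma+\ii\Gamma')/\sqrt2$, where $\Gamma,\Gamma'$ are
independent centred Gaussian processes with covariance $r$. Our first theorem
identifies the joint limit.

\begin{theorem}\label{thm:joint}
Suppose $X$ is an entry process. As $n\to\infty$, the finite dimensional
distributions of $X_0$ and $\{w_f-a_fX_0;\ f\text{ admissible}\}$ converge
jointly to those of $X$ and $\{N_f;\ f\text{ admissible}\}$. Here $\{N_f(t)\}$
is a centred Gaussian family, independent of $X$, with
\begin{align}\label{eq:cov}
\E\big[N_f(s)N_g(t)\big]
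&=\Cov\Big(f_s(\Lambda(s)),\
g_t(\Lambda(t))+g_t\big(\overline{\Lambda(t)}\big)\Big)\\
&\qquad-a_f(s)a_g(t)\,r(s,t)+b_f(s)b_g(t)\,\kappa(s,t).\nonumber
\end{align}
\end{theorem}

For discontinuous $f$ the paths of $w_f$ need not have one-sided limits. We
therefore use the space $\ell^\infty(I)$ of bounded functions with the supremum
norm, and weak convergence in the sense of \cite{VW}. Our main result is the
following.

\begin{theorem}\label{thm:process}
Suppose $X$ is an entry process and $f$ is admissible. Then $a_f$ is continuous,
$N_f$ has a continuous version, and
\[
\{w_f(t)-a_f(t)X_0(t);\,t\in I\}\toD\{N_f(t);\,t\in I\}
\quad\text{in }\ell^\infty(I).
\]
If moreover $d=1$, $f$ is continuous and $X$ is c\`adl\`ag, then
$w_f\toD a_fX+N_f$ in the Skorokhod space $D(I)$. This convergence holds in
$C(I)$ if $X$ is also continuous.
\end{theorem}

The fourth moment in these theorems cannot be lowered.

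\begin{theorem}\label{thm:necessary}
Fix $t$, and suppose only that $X(t)$ has mean zero and variance
$v\in(0,\infty)$. Let $f:\C\to\R$ be a $C^3$ function with bounded derivatives of
orders one to three and with $\gamma_v(\Delta f)\ne0$. If $w_f(t)-c_n$ is tight
for some constants $c_n$, then $\E X(t)^4<\infty$.
\end{theorem}

As an application, let $\mathcal Q$ be the family of quadrants
$\{\Re z\le x,\ \Im z\le y\}$ and consider the Kolmogorov distance
\[
D_n(t)=\sup_{B\in\mathcal Q}
\Big|\frac1n\#\{k:\lambda_k(t)\in B\}-\gamma_{v(t)}(B)\Big|.
\]

\begin{corollary}\label{cor:rate}
If $X$ is an entry process with $v>0$ on $I$, then $\sqrt n\sup_{t\in I}D_n(t)$
is tight. For a centred L\'evy process with $\E X(1)^2=1$ and a compact interval
$I\subset(0,\infty)$, this tightness holds if and only if $\E X(1)^4<\infty$.
\end{corollary}

\begin{remark}
Take $f=\Re z^p$ and $g=\Re z^q$ with $p,q\ge2$. Then
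$w_f(t)=n^{-1/2}\Tr C_n(t)^p$, $a_f=b_f=0$, and \eqref{eq:cov} equals
$\mathbf 1_{\{p=q\}}\,p!\,r(s,t)^p$. For Brownian entries $\E\Tr C_n(t)^p$ is
bounded on each $[0,T]$, so we recover \cite[Theorems 2 and 3]{MS}. The factor
$\sum_sf_p(s)$ in that paper equals $1$ when normalised as in
\cite[Result 6]{MS}. Theorem \ref{thm:necessary} does not apply to these
harmonic functions.
\end{remark}

\begin{remark}
The term $a_fX_0$ comes from the identity $\Tr C_n=\sqrt nX_0$, whose effect on
the test function $z$ is noted in \cite{AS18}. It also appears in counts.
Suppose $v>0$ and let $f$ be the indicator of $\{\Re z>0\}$. The limit is
$X(t)/\sqrt{\pi v(t)}+N_f(t)$, and $N_f$ has covariance
$\pi^{-1}(\arcsin\varrho-\varrho)$ with $\varrho=r(s,t)/\sqrt{v(s)v(t)}$.
\end{remark}

\begin{remark}
Neither (ii) nor (iii) can be omitted, although we do not claim that they are the
weakest possible conditions. Let $X$ be the continuous time simple random walk.
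The eigenvalues lie in a fixed countable set, and the indicator $f$ of this set
has $w_f(1)=\sqrt n$. For $f(z)=|z|$ and $I=[0,1]$, we have $a_f(t)=0$ for $t>0$.
But $w_f$ jumps by $1$ at the first jump time of $C_n$, which tends to $0$.
\end{remark}

Theorems \ref{thm:joint}, \ref{thm:process} and \ref{thm:necessary} are proved
in Sections \ref{sec:joint}, \ref{sec:process} and \ref{sec:necessary}. We first
remove from $f$ its Hermite components of degree at most two, whose statistics
are explicit. The high frequencies of the remainder are negligible; here we
adapt the differencing argument of Cook and Nguyen \cite{CN}. For the low
frequencies we replace the entries by Gaussian processes, simultaneously at
polynomially many times. This uses Lindeberg's method with a smoothed maximum,
as in \cite{Ch05,CCK}. The estimate that makes it work with four moments is Lemma
\ref{lem:G}.

\section{Proof of Theorem \ref{thm:joint}}\label{sec:joint}

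We start with notation for the rest of the paper. The indices $j,k,l$ run over
$\Z_n$. For $x\in\R^n$ and $h:\C\to\C$, put
\[
\lambda_k(x)=\frac1{\sqrt n}\sum_jx_j\omega^{jk},\qquad
G_l(h)=G_l(h;x)=\frac1{\sqrt n}\sum_k\omega^{lk}h(\lambda_k(x)).
\]
Let $\partial,\bar\partial$ be the Wirtinger derivatives. Parseval's identity and,
for smooth $h$, the chain rule give
\begin{equation}\label{eq:G}
\sum_l|G_l(h)|^2=\sum_k|h(\lambda_k(x))|^2,\qquad
\partial_{x_j}G_l(h)=\frac{G_{l+j}(\partial h)+G_{l-j}(\bar\partial h)}{\sqrt n}.
\end{equation}
Bold letters denote vectors, for example $\bX(t)=(X_j(t))_j$. Constants $C,c>0$
do not depend on $n$ or $t$, and $n$ is large. A quantity is \emph{negligible}
if it is $O(n^{-B})$ for every $B$, uniformly in $t$.

We consider finitely many admissible functions with a common exponent $\alpha$;
let $f$ be any one of them. Since $\lambda_{-k}=\bar\lambda_k$ and $\bar\Lambda$
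has the law of $\Lambda$, replacing $f_t(z)$ by $(f_t(z)+f_t(\bar z))/2$ changes
none of $w_f$, $a_f$, $b_f$ and \eqref{eq:cov}. So we assume
$f_t(z)=f_t(\bar z)$. For $h$ with this symmetry, and $\gamma=\gamma_{v(t)}$, let
\[
P_th=\gamma(h)+\gamma(\partial_1h)\Re z
+\tfrac14\gamma(\Delta h)\big(|z|^2-v(t)\big)
+\tfrac14\gamma(\partial_1^2h-\partial_2^2h)\Re z^2 .
\]
By symmetry $\gamma(\partial_2h)=\gamma(\partial_1\partial_2h)=0$. Hence
\begin{equation}\label{eq:rank}
\gamma_{v(t)}\big(D(h-P_th)\big)=0
\quad\text{for every partial derivative $D$ of order $0$, $1$ or $2$}.
\end{equation}
Let $c_f(t)$ be the coefficient of $\Re z^2$ in $P_tf_t$. Summing $P_tf_t$ over
the eigenvalues, we obtain
\begin{equation}\label{eq:decomp}
w_f=a_fX_0+b_fQ_n+c_fS_n+U_n,
\end{equation}
where $U_n(t)=G_0(f_t-P_tf_t;\bX(t))$ and
\[
Q_n=\frac1{\sqrt n}\sum_j(X_j^2-v),\qquad
S_n=\frac1{\sqrt n}\sum_jX_jX_{-j}.
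\]

Next we truncate the entries. By \eqref{eq:A}, $M=\sup_I|X|$ has a fourth moment.
Dominated convergence gives
\begin{equation}\label{eq:tails}
\begin{aligned}
\E[M^p;M>n^{1/4}]&=o(n^{(p-4)/4})&&(0\le p\le4),\\
\E[M^p;M\le n^{1/4}]&=o(n^{(p-4)/4})&&(p>4).
\end{aligned}
\end{equation}
With $M_j=\sup_I|X_j|$, define
\[
\widetilde X_j=X_j\mathbf 1_{\{M_j\le n^{1/4}\}},\quad
\mu=\E\widetilde X_j,\quad
Y_j=\widetilde X_j-\mu,\quad
Y_j'=\widetilde X_j^2-\E\widetilde X_j^2 .
\]
Then $\sup_I|\mu|=o(n^{-3/4})$ and $\P(\max_jM_j>n^{1/4})\to0$.

Condition \eqref{eq:A} also gives $|v(s)-v(t)|\le C|s-t|^{\beta/4}$ and
$\E|\Gamma(s)-\Gamma(t)|^2\le C|s-t|^{\beta/2}$. By Kolmogorov's criterion we may
take $\Gamma$ to be H\"older of order $\beta/8$, with a H\"older constant that has
all moments. So $\Gamma$ is an entry process, with exponent $\beta/2$.

We shall use the scales
\[
R=(\log n)^{2/3},\qquad \nu=n^{1/400},\qquad L=n^{1/50},\qquad
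\delta=n^{-2/\alpha}.
\]
If $\min v=0$, fix $\rho>0$ such that (iii) holds on $\{|z|<3\rho\}$. Otherwise
put $\rho=1$; in that case $v>(\log n)^{-2}$ on $I$ for large $n$.

Partition $I$ into at most $Cn^{Ad}$ boxes of diameter at most $n^{-A}$, and
choose a point in each. Let $\T$ be the set of these points, and let $t^*$ be the
point chosen in the box of $t$. The constant $A$ is so large that
$|t-t^*|<\delta$, that $|v(t)-v(t^*)|\le n^{-2}$, and that the next lemma holds
for both $X$ and $\Gamma$.

\begin{lemma}\label{lem:net}
If $A$ is large enough, there is a deterministic set $\mathcal E\subset\R^n$ of at
most $n^C$ vectors, each of $\ell^1$ norm at most $Cn^{1/4}$, such that with
probability tending to one the following hold for all $t\in I$.
\begin{enumerate}
\item[(a)] $\|\bX(t)-\bY(t^*)-e\|_1\le\delta$ for some $e\in\mathcal E$.
\item[(b)] $\max_k|\lambda_k(t)|\le R$. If $v(t^*)\le(\log n)^{-2}$, then
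$\max_k|\lambda_k(t)|\le\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $j$ active on a box if the oscillation of $X_j$ there exceeds $\delta/n$. For
large $A$ this has probability at most
$C(n/\delta)^4n^{-A\beta}\le n^{-1-A\beta/2}$. Fix an integer $q>2d/\beta$. The
probability that some box has at least $q$ active indices is at most
$Cn^{Ad-qA\beta/2}\to0$.

Let $\mathcal E$ consist of the vectors $\mu(s)(1,\ldots,1)+e'$, where $s\in\T$ and
$e'$ has fewer than $q$ non-zero coordinates, each a multiple of $\delta/n$ of
modulus at most $2n^{1/4}$. On $\{\max_jM_j\le n^{1/4}\}$ we have
$X_j=Y_j+\mu$ for all $j$. Rounding the active increments $X_j(t)-X_j(t^*)$
towards zero, and discarding the others, gives (a).

Since $|Y_j|\le2n^{1/4}$ and $\E Y_j(s)^2\le v(s)$, Bernstein's inequality gives
\[
\P\big(|\lambda_k(\bY(s))|>u\big)
\le4\exp\Big(-\frac{cu^2}{v(s)+un^{-1/4}}\Big).
\]
This is negligible for $u=R/2$, and also for $u=\rho/2$ if
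$v(s)\le(\log n)^{-2}$. Take a union bound over $k$ and $s\in\T$. By (a),
$|\lambda_k(t)-\lambda_k(\bY(t^*))|\le Cn^{-1/4}$, and (b) follows.
\end{proof}

We now smooth the test function. Put
$\tilde f_t=f_t\mathbf 1_{\{|z|\le R\}}$. As $e^{CR}=n^{o(1)}$, conditions (i) and
(ii) give
\begin{equation}\label{eq:osc}
\|\tilde f_t\|_\infty+\|\tilde f_t\|_1\le n^{o(1)},\qquad
\int\osc_\epsilon\tilde f(t,z)\,dz\le n^{o(1)}\epsilon^\alpha
\quad(0<\epsilon\le1).
\end{equation}
Hence $\|\tilde f_t-\tilde f_t(\cdot-u)\|_1\le n^{o(1)}|u|^\alpha$ for all $u\in\C$.
So for a fixed Schwartz function $\psi$ of integral one, and
$\psi_H(z)=H^2\psi(Hz)$,
\begin{equation}\label{eq:approx}
\|\tilde f_t-\tilde f_t*\psi_H\|_1\le n^{o(1)}H^{-\alpha}.
\end{equation}
Fix a real radial Schwartz function $\phi$ whose Fourier transform
$\int e^{-\ii\Re(\bar\xi z)}\phi(z)\,dz$ equals $1$ for $|\xi|\le1$. Define
\[
\varphi_t=\tilde f_t*\phi_\nu,\qquad
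\eta_t=\varphi_t-P_t\varphi_t,\qquad F_t(x)=G_0(\eta_t;x).
\]
These functions depend on the law of $X$ only through $v$.

\begin{lemma}\label{lem:smooth}
The following hold uniformly in $t\in I$.
\begin{enumerate}
\item[(a)] The derivatives of $\varphi_t$ of orders $0$ to $6$ are bounded by $L$,
and $\|\varphi_t-\varphi_{t^*}\|_{C^2}\le n^{-3/2}$.
\item[(b)] If $\min v=0$, the $C^2$ norm of $f_t-\varphi_t$ on $\{|z|\le\rho\}$ is
negligible.
\item[(c)] The coefficients of $P_tf_t-P_t\varphi_t$ are negligible.
\end{enumerate}
Moreover $a_f$, $b_f$ and $c_f$ are continuous.
\end{lemma}

\begin{proof}
By \eqref{eq:osc}, the quantities in (a) are at most $\nu^6n^{o(1)}$ and
$\nu^4n^{o(1)}\delta^\alpha$, respectively.

For (b), write $\tilde f_t$ as a fixed $C_c^\infty$ function plus a function that is
bounded by $n^{o(1)}$ and vanishes on $\{|z|\le2\rho\}$. Convolution with
$\phi_\nu$ changes the first summand negligibly in $C^2$, because its Fourier
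transform decays rapidly. The convolution of the second summand is negligible in
$C^2$ on $\{|z|\le\rho\}$, because $\phi$ is a Schwartz function.

For (c), let $D$ have order at most two and write $v=v(t)$. We use
$|Dp_v(z)|\le Cv^{-2}e^{-|z|^2/(2v)}$. First suppose $v>(\log n)^{-2}$. Then
$\gamma_v(D(f_t-\tilde f_t))=O(e^{-cR^2})$ is negligible. The Fourier transform of
$\tilde f_t-\varphi_t$ is bounded by $n^{o(1)}$ and vanishes for $|\xi|\le\nu$, while
that of $p_v$ is $e^{-v|\xi|^2/4}$. So $\gamma_v(D(\tilde f_t-\varphi_t))$ is
negligible too.

Now suppose $v\le(\log n)^{-2}$. Let $\chi$ be smooth, supported in
$\{|z|\le\rho\}$ and equal to one near $0$. If $|h(z)|\le Ke^{C|z|}$, then
\begin{equation}\label{eq:far}
\big|\gamma_v\big(D((1-\chi)h)\big)\big|\le CKe^{-c/v},
\end{equation}
where both sides vanish if $v=0$. Apply this to $h=f_t-\varphi_t$ with
$K=n^{o(1)}$, and apply (b) to $\chi h$. This proves (c).

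Finally, $t\mapsto\gamma_{v(t)}(Df_t)$ is continuous where $v>0$, by (i), (ii) and
dominated convergence. It is continuous where $v=0$ by \eqref{eq:far}, since
$\chi f_t$ is a fixed $C_c^\infty$ function.
\end{proof}

Our next aim is to bound the derivatives of $F_t$. We write $W\prec u$ if, for all
$m\ge1$ and $\epsilon>0$, we have $\|W\|_{L^m}\le n^\epsilon u$ for
$n\ge n_0(m,\epsilon)$, uniformly in all other parameters. This relation is stable
under products. It is also stable under maxima of $n^C$ variables, because
$\|\max_i|W_i|\|_{L^m}\le n^{C/m'}\max_i\|W_i\|_{L^{m'}}$ for every $m'\ge m$.

\begin{definition}
A random vector $x\in\R^n$ is \emph{$t$-regular} if its coordinates are
independent and centred, and
\[
\sum_j|\E x_j^2-v(t)|\le C\sqrt n,\qquad
\E|x_j|^m\le C_mn^{(m-4)/4}\quad(m\ge4).
\]
\end{definition}

By \eqref{eq:tails}, $\bY(t)$ is $t$-regular. It remains so if some coordinates are
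replaced by independent copies of $\Gamma(t)$ and one coordinate is replaced by
zero. We need the following moment form of the Efron--Stein inequality, which
follows from \cite[Theorem 2]{BBLM} and Jensen's inequality.

\begin{result}\label{res:ES}
Let $W$ be an integrable function of finitely many independent random variables.
Let $W^{(j)}$ be its value when the $j$-th variable is replaced by an independent
copy. For $m\ge2$,
\[
\|W-\E W\|_{L^m}\le C_m\Big\|\Big(\sum_j|W-W^{(j)}|^2\Big)^{1/2}\Big\|_{L^m}.
\]
\end{result}

\begin{lemma}\label{lem:G}
Let $x$ be $t$-regular. Let $h:\C\to\C$ be smooth, with $\gamma_{v(t)}(h)=0$ and
with derivatives of orders $1$ to $3$ bounded by one.
\begin{enumerate}
\item[(a)] We have $\max_l|G_l(h;x)|\prec n^{1/4}$.
\item[(b)] If also $\gamma_{v(t)}(\nabla h)=0$ and the fourth derivatives of $h$ are
bounded by one, then $\max_l|G_l(h;x)|\prec n^{1/8}$.
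\end{enumerate}
\end{lemma}

\begin{proof}
We first bound the mean. Replace the $x_j$ one at a time by independent
$N(0,v(t))$ variables. By Taylor's formula, the $j$-th replacement changes
$\E h(\lambda_k(x))$ by at most $C(n^{-1}|\E x_j^2-v(t)|+n^{-3/2})$. If $2k\ne0$,
the resulting eigenvalue has law $\gamma_{v(t)}$, so
$|\E h(\lambda_k(x))|\le Cn^{-1/2}$. For the at most two other $k$, this expectation
is bounded because $h$ is Lipschitz with $\gamma_{v(t)}(h)=0$. Hence
$|\E G_l(h)|\le C$.

Fix $l$. Let $x'$ be an independent copy of $x$, and put
\[
d_j=x_j'-x_j,\qquad u_j=|G_{l+j}(\partial h;x)|+|G_{l-j}(\bar\partial h;x)|.
\]
By \eqref{eq:G}, $\sum_ju_j^2\le Cn$, and replacing $x_j$ by $x_j'$ changes $G_l(h)$
by at most $n^{-1/2}(|d_j|u_j+Cd_j^2)$. So the sum of squares in Result
\ref{res:ES} is at most
\begin{equation}\label{eq:squares}
\frac Cn\sum_jd_j^2u_j^2+\frac Cn\sum_jd_j^4 .
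\end{equation}
Regularity gives $\max_j|d_j|\prec n^{1/4}$. By Rosenthal's inequality for
non-negative variables,
\[
\E\Big(\frac1n\sum_jd_j^4\Big)^m
\le C_m\Big\{\Big(\frac1n\sum_j\E d_j^4\Big)^m+n^{-m}\sum_j\E d_j^{4m}\Big\}
\le C_m'.
\]
Thus \eqref{eq:squares} is $\prec n^{1/2}$, which proves (a).

In case (b), part (a) applies to $\partial h$ and $\bar\partial h$, so
$\max_ju_j\prec n^{1/4}$. By the Cauchy--Schwarz inequality,
\[
\frac1n\sum_jd_j^2u_j^2\le\max_ju_j\,
\Big(\frac1n\sum_jd_j^4\Big)^{1/2}\Big(\frac1n\sum_ju_j^2\Big)^{1/2}\prec n^{1/4}.
\]
Result \ref{res:ES} now gives (b).
\end{proof}

\begin{lemma}\label{lem:F}
All third derivatives of $F_t$ are bounded by $CLn^{-1}$, and all fourth
derivatives by $CLn^{-3/2}$. If $x$ is $t$-regular, then
\[
\partial_{x_j}F_t(x)\prec Ln^{-3/8},\qquad
\partial_{x_j}\partial_{x_l}F_t(x)\prec Ln^{-3/4},
\]
and $\partial_{x_j}^3F_t(x)\prec Ln^{-5/4}$ whenever $3j\ne0$. Moreover, for each
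fixed $C$,
\begin{equation}\label{eq:perturb}
\sup_{\|e\|_1\le Cn^{1/4}}|F_t(x+e)-F_t(x)|\prec Ln^{-1/8}.
\end{equation}
\end{lemma}

\begin{proof}
The derivatives of $\eta_t$ of orders $2$ to $6$ are bounded by $CL$. By
\eqref{eq:G}, a derivative of $F_t$ of order $p$ is $n^{-p/2}$ times a sum of $2^p$
terms $G_l(D\eta_t)$, where $D$ is a Wirtinger derivative of order $p$. The
deterministic bounds follow from $|G_l(h)|\le\sqrt n\|h\|_\infty$.

By \eqref{eq:rank}, Lemma \ref{lem:G}(b) applies to $D\eta_t/(CL)$ when $p=1$, and
Lemma \ref{lem:G}(a) applies when $p=2$. In $\partial_{x_j}^3F_t$ only the indices
$l=\pm j,\pm3j$ occur. If $3j\ne0$ they are non-zero, so $G_l(1)=0$. We may then
subtract from $D\eta_t$ its Gaussian mean and use Lemma \ref{lem:G}(a).

Finally, by Taylor's formula the left side of \eqref{eq:perturb} is
\[
\prec L\big(n^{1/4-3/8}+n^{1/2-3/4}+n^{3/4-1}\big).\qedhere
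\]
\end{proof}

We turn to the rough part $\tilde f_t-\varphi_t$. Let $\K$ be the set of $k$ with
$0<k<n/2$ whose order in $\Z_n$ is at least $n^{1/5}$. There are at most $q$
elements of order $q$, so at most $n^{2/5}$ indices lie outside $\K\cup(-\K)$. The
next lemma takes the place of a smoothness assumption on the law of the entries.
Its proof is a cyclic version of the differencing argument in \cite{CN}.

\begin{lemma}\label{lem:char}
Fix $p\ge1$ and $B>0$. Suppose $v(t)>(\log n)^{-2}$ and let $k_1,\ldots,k_p\in\K$ be
distinct. The characteristic function $\Phi$ of
$(\lambda_{k_i}(\bY(t)))_{i\le p}$ satisfies
\[
|\Phi(\xi)|\le\exp\big(-c(\log n)^{-4}\min\{|\xi|^2,\sqrt n\}\big),
\qquad \xi\in\C^p,\ |\xi|\le n^B,
\]
uniformly in $t$ and $k_1,\ldots,k_p$.
\end{lemma}

\begin{proof}
For $\zeta\in\C^p$ let
\[
\mathcal S(\zeta)=\sum_j\dist\Big(\sum_{i=1}^p\Re(\zeta_i\omega^{jk_i}),\,
2\pi\Z\Big)^2 .
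\]
We claim that
\begin{equation}\label{eq:S}
\mathcal S(\zeta)\ge c\min\{n|\zeta|^2,\sqrt n\}\qquad\text{for }|\zeta|\le n^B.
\end{equation}
If $\max_i|\zeta_i|\le1/p$, the inner sum has modulus at most one. Then
$\mathcal S(\zeta)=n|\zeta|^2/2$ by orthogonality, and \eqref{eq:S} holds.

Suppose $\max_i|\zeta_i|>1/p$. Cut the unit circle into
$H=\lfloor n^{1/(10p)}\rfloor$ equal arcs. Some product of $p$ arcs contains the
point $(\omega^{qk_i})_{i\le p}$ for at least $n^{9/10}$ values of $q\in\Z_n$.
Subtracting one of these values from all of them, we find at least $n^{9/10}$
values of $q$ with $|\omega^{qk_i}-1|\le2\pi/H$ for all $i$. On the other hand,
$k_i$ has order at least $n^{1/5}$, so at most $Cn^{4/5}$ values of $q$ satisfy
$|\omega^{qk_i}-1|\le n^{-1/5}$. Hence there is a $q$ with
\[
n^{-1/5}<|\omega^{qk_i}-1|\le2\pi/H\qquad(1\le i\le p).
\]
Let $T\zeta=((\omega^{qk_i}-1)\zeta_i)_{i\le p}$. The inner sum for $T\zeta$ at $j$
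is the difference of the inner sums for $\zeta$ at $j+q$ and at $j$. Therefore
$\mathcal S(T\zeta)\le4\mathcal S(\zeta)$.

Let $m$ be the least integer with $\max_i|(T^m\zeta)_i|\le1/p$. Then $m$ is bounded
in terms of $p$ and $B$, and $|T^m\zeta|\ge n^{-1/5}/p$ by minimality. So
$\mathcal S(\zeta)\ge4^{-m}\mathcal S(T^m\zeta)\ge cn^{3/5}$. This proves
\eqref{eq:S}.

Put $W=Y_0(t)-Y_1(t)$, so that $|W|\le\sqrt n$. For real $u$,
\[
|\E e^{\ii uY_0(t)}|^2=\E\cos(uW)\le\exp\big(-c\,\E\dist(uW,2\pi\Z)^2\big).
\]
Multiplying over the $n$ entries and using \eqref{eq:S}, we get
\[
|\Phi(\xi)|\le\exp\big(-c\,\E\mathcal S(n^{-1/2}W\bar\xi)\big)
\le\exp\big(-c\,\E\min\{W^2,1\}\cdot\min\{|\xi|^2,\sqrt n\}\big).
\]
By the Cauchy--Schwarz inequality,
$\E\min\{W^2,1\}\ge(\E W^2)^2/\E(W^2+W^4)$. This is at least $c(\log n)^{-4}$,
since $\E W^2=2v(t)+o(n^{-1/2})$.
\end{proof}

\begin{lemma}\label{lem:high}
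Fix $B>0$ and suppose $v(t)>(\log n)^{-2}$. Let $h:\C\to\R$ be continuous, with
$\|h\|_\infty\le1$, $\|h\|_1\le1$ and Fourier transform supported in
$\{\nu\le|\xi|\le n^B\}$. Then, uniformly in $t$, $h$ and deterministic $e\in\R^n$,
\[
\sum_{k\in\K}h\big(\lambda_k(\bY(t)+e)\big)\prec\big(1+n\|h\|_1\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $m$ be even. Expand the $m$-th moment and group equal indices. We obtain
boundedly many sums, each over distinct $k_1,\ldots,k_p\in\K$, of terms
\[
\E\prod_{i=1}^ph\big(\lambda_{k_i}(\bY(t))+\lambda_{k_i}(e)\big)^{m_i},
\qquad m_i\ge1,\quad m_1+\cdots+m_p=m.
\]
The Fourier transform of $h^{m_i}$ is bounded by $\|h\|_1$ and supported in
$\{|\xi_i|\le mn^B\}$. By Fourier inversion, each term has modulus at most
$\|h\|_1^p\int|\Phi|$, where the integral is over the product of the supports.

By Lemma \ref{lem:char}, with $B+1$ in place of $B$, this integral is at most
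$C(\log n)^{4p}$. If some $m_i=1$, then $|\xi|\ge\nu$ on the domain of integration,
and the integral is negligible. In all other terms $p\le m/2$. So the $m$-th moment
is at most $C(\log n)^{2m}(1+n\|h\|_1)^{m/2}$.
\end{proof}

We can now replace $U_n$ by smooth functions of the truncated entries on the grid.

\begin{proposition}\label{pro:reduce}
We have $\sup_{t\in I}|U_n(t)-F_{t^*}(\bY(t^*))|\to0$ in probability.
\end{proposition}

\begin{proof}
We work on the event of Lemma \ref{lem:net}. There $f_t$ and $\tilde f_t$ agree at
all eigenvalues, so
\[
U_n(t)=G_0(\tilde f_t-\varphi_t;\bX(t))+G_0(P_t\varphi_t-P_tf_t;\bX(t))
+F_t(\bX(t)).
\]
The middle term is negligible by Lemma \ref{lem:smooth}(c).

\medskip\noindent\textbf{Step 1: The last term.}
Lemma \ref{lem:smooth}(a) and the identity
$\frac{d}{dv}\gamma_v(h)=\frac14\gamma_v(\Delta h)$ give
\[
\sup_{|z|\le R}|\eta_t-\eta_{t^*}|\le CR^2\big(n^{-3/2}+L|v(t)-v(t^*)|\big)
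\le CR^2n^{-3/2}.
\]
So $F_t(\bX(t))-F_{t^*}(\bX(t))\to0$ uniformly. Also
$\|\bX(t)-\bY(t^*)\|_1\le Cn^{1/4}$. Taking the maximum of \eqref{eq:perturb} over
$\T$, we get $\sup_t|F_{t^*}(\bX(t))-F_{t^*}(\bY(t^*))|\to0$ in probability.

\medskip\noindent\textbf{Step 2: Upper and lower bounds for
$\tilde f_t-\varphi_t$.}
Fix a Schwartz function $\psi\ge0$ of integral one whose Fourier transform is
supported in the unit disc. For $s\in\T$, let $f_s^+(z)$ and $f_s^-(z)$ be the
supremum and infimum of $\tilde f_t(u)$ over $|t-s|<2\delta$, $|u-z|<2\delta$. Put
\[
u_s^\pm=f_s^\pm*\psi_{n/\delta},\qquad h_s^\pm=u_s^\pm-u_s^\pm*\phi_\nu .
\]
The Fourier transform of $h_s^\pm$ is supported in $\{\nu\le|\xi|\le n/\delta\}$. By
\eqref{eq:osc} and \eqref{eq:approx},
\begin{equation}\label{eq:hpm}
\|u_s^\pm-\tilde f_s\|_1\le n^{-2+o(1)},\qquad
\|h_s^\pm\|_\infty\le n^{o(1)},\qquad
\|h_s^\pm\|_1\le n^{o(1)}\nu^{-\alpha}.
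\end{equation}
Suppose $t^*=s$ and $|z-z'|\le\delta$. The mass of $\psi_{n/\delta}$ outside
$\{|u|<\delta\}$ is negligible. Hence $u_s^-(z')\le\tilde f_t(z)\le u_s^+(z')$ up to
negligible errors. By Lemma \ref{lem:smooth}(a) and \eqref{eq:hpm},
\[
|\varphi_t(z)-(u_s^\pm*\phi_\nu)(z')|
\le n^{-3/2}+CL\delta+\nu^2n^{-2+o(1)}=o(n^{-1}).
\]
Consequently
\begin{equation}\label{eq:sandwich}
h_s^-(z')-n^{-1}\le\tilde f_t(z)-\varphi_t(z)\le h_s^+(z')+n^{-1}.
\end{equation}

\medskip\noindent\textbf{Step 3: The first term.}
If $v(t^*)\le(\log n)^{-2}$, this term is negligible by Lemmas \ref{lem:net}(b)
and \ref{lem:smooth}(b). Consider the other $t$. The indices outside $\K\cup(-\K)$
contribute at most $n^{-1/10+o(1)}$. By symmetry, $\K$ and $-\K$ contribute
equally. Apply \eqref{eq:sandwich} with $z=\lambda_k(t)$ and
$z'=\lambda_k(\bY(t^*)+e)$, where $e$ is given by Lemma \ref{lem:net}(a). The
contribution of $\K$ is then bounded in modulus by
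\[
n^{-1/2}+n^{-1/2}\max_{s,e,\pm}
\Big|\sum_{k\in\K}h_s^\pm\big(\lambda_k(\bY(s)+e)\big)\Big|.
\]
Here $e\in\mathcal E$, and $s\in\T$ satisfies $v(s)>(\log n)^{-2}$, so there are at
most $n^C$ choices. Apply Lemma \ref{lem:high} to
$h_s^\pm/\max\{1,\|h_s^\pm\|_\infty\}$. By \eqref{eq:hpm}, the last display is
$\prec\nu^{-\alpha/2}$, and so it tends to zero in probability.
\end{proof}

The last ingredient is the comparison with Gaussian entries. Let $(\Gamma_j,\Xi_j)$
be independent centred Gaussian pairs of processes with the covariance of
$(X,X^2-v)$, independent of all the $X_j$. Fix a finite set $I_0\subset I$. For
functions $y_j,y_j'$ on $I$, let $V(\mathbf y,\mathbf y')$ be the vector with
coordinates
\begin{equation}\label{eq:V}
F_t(\mathbf y(t)),\qquad\frac1{\sqrt n}\sum_jy_j'(s),\qquad
\frac1{\sqrt n}\sum_{j:\,2j\ne0}y_j(s)y_{-j}(s).
\end{equation}
Here $t\in\T$, $s\in I_0$, and $F_t$ is included for each of our finitely many
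test functions.

\begin{lemma}\label{lem:swap}
Let $\Psi$ be a bounded $C^3$ function of $V$. Suppose that for $p=1,2,3$ the
moduli of all its partial derivatives of order $p$ sum to at most $K$ at every
point. Then, uniformly in $\Psi$,
\[
\big|\E\Psi(V(\bY,\bY'))-\E\Psi(V(\bG,\mathbf\Xi))\big|=K\,o(1).
\]
If $I_0=\emptyset$, the left side is at most $CKn^{-1/20}$.
\end{lemma}

\begin{proof}
We replace $(Y_j,Y_j')$ by $(\Gamma_j,\Xi_j)$ for $j=0,\ldots,n-1$ in turn. At step
$j$, let $(y,y')$ be either of these two pairs, and write $|y|=\sup_I|y(t)|$ and
$|y'|=\max_{I_0}|y'(s)|$. By \eqref{eq:tails},
\[
\E|y|^4+\E|y'|^2\le C,\qquad\E|y'|^3=o(\sqrt n).
\]
Both pairs are centred. By \eqref{eq:tails} again, their moments
\begin{equation}\label{eq:mismatch}
\E y(s)y(t),\qquad\E y(s)y'(t),\qquad\E y'(s)y'(t)
\end{equation}
differ by $o(n^{-1/2})$, $o(n^{-1/4})$ and $o(1)$ respectively, uniformly in $s,t$.

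Expand $V$ about $(y,y')=(0,0)$:
\[
V=V_0+V_1+V_1'+V_2+V_3 .
\]
Each coordinate of $V_1$, $V_1'$ and $V_2$ is a coefficient times some $y(t)$,
$y'(s)$ and $y(t)^2$ respectively, and $V_3$ is the remainder. The vector $V_0$ and
all the coefficients are independent of $(y,y')$. The coefficients in $V_1'$ are $0$
or $n^{-1/2}$. Let $\sigma_1$ and $\sigma_2$ be the largest moduli of the
coefficients in $V_1$ and $V_2$.

The vectors at which the $F_t$ are expanded are $t$-regular. The last coordinates
in \eqref{eq:V} are linear in $y$, with coefficients $0$ or $2n^{-1/2}y_{-j}(s)$.
So, with $\|\cdot\|$ the maximum norm, Lemma \ref{lem:F} gives
\[
\|\sigma_1\|_{L^4}\le Cn^{-7/20},\qquad\|\sigma_2\|_{L^4}\le Cn^{-7/10},\qquad
\E\|V_3\|\le Cn^{-6/5}\quad(3j\ne0).
\]
The last bound comes from expanding $F_t$ to third order, with a fourth order
remainder. For the at most three $j$ with $3j=0$, we have $\E\|V_3\|\le CL/n$.

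Put $W=V_1+V_1'$. By Taylor's formula, $\Psi(V)$ differs from
\begin{equation}\label{eq:taylor}
\Psi(V_0)+\Psi'(V_0)[W+V_2]+\tfrac12\Psi''(V_0)[W,W]
\end{equation}
by at most $CK(\|V_3\|+\|V_2\|^2+\|W\|\|V_2\|+\|W\|^3)$. By independence,
\begin{gather*}
\E\big(\|V_2\|^2+\|V_1\|\|V_2\|+\|V_1\|^3\big)\le Cn^{-21/20},\\
\E\big(\|V_1'\|\|V_2\|+\|V_1'\|^3\big)=o(n^{-1}).
\end{gather*}
By \eqref{eq:mismatch}, the expectations of \eqref{eq:taylor} for the two pairs
differ by at most
\[
CK\big\{n^{-1/2}\E(\sigma_2+\sigma_1^2)+n^{-3/4}\E\sigma_1+o(n^{-1})\big\}.
\]
The first term in braces is $O(n^{-6/5})$. The other two are $o(n^{-1})$ and arise
only from $V_1'$. Summing over $j$ proves both claims, because $V_1'=0$ when
$I_0=\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:joint}]
Let $I_0$ be the finite set of times under consideration, and let $t\in I_0$. By
\eqref{eq:tails}, $Q_n(t)$ and $S_n(t)$ differ by $o_{\P}(1)$ from the
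corresponding coordinates of $V(\bY,\bY')$. So \eqref{eq:decomp} and Proposition
\ref{pro:reduce} show that $w_f(t)-a_f(t)X_0(t)$ equals
\begin{equation}\label{eq:main}
F_{t^*}(\bY(t^*))+\frac{b_f(t)}{\sqrt n}\sum_jY_j'(t)
+\frac{c_f(t)}{\sqrt n}\sum_{j:\,2j\ne0}Y_j(t)Y_{-j}(t)+o_{\P}(1).
\end{equation}
By \eqref{eq:perturb}, setting $(Y_0,Y_0')=(0,0)$ changes this expression by
$o_{\P}(1)$. Hence these variables are jointly asymptotically independent of $X_0$.
It remains to find their joint limit.

By Lemma \ref{lem:swap}, applied to characteristic functions, we may replace
$(\bY,\bY')$ by $(\bG,\mathbf\Xi)$ in \eqref{eq:main}. Proposition
\ref{pro:reduce} applies to the entry process $\Gamma$. For this process $\mu=0$,
and the truncation has no effect with probability tending to one. Therefore
\begin{equation}\label{eq:gaussreduce}
\sup_{t\in I}|U_n^\Gamma(t)-F_{t^*}(\bG(t^*))|\to0\quad\text{in probability},
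\end{equation}
where the superscript indicates Gaussian entries. Put
\[
f_t^\circ=f_t-\gamma_{v(t)}(f_t)-a_f(t)\Re z-b_f(t)\big(|z|^2-v(t)\big),
\qquad\Lambda_k(t)=\lambda_k(\bG(t)).
\]
The Gaussian version of \eqref{eq:main} is then
\[
\frac2{\sqrt n}\sum_{0<k<n/2}f_t^\circ(\Lambda_k(t))
+\frac{b_f(t)}{\sqrt n}\sum_j\Xi_j(t)+o_{\P}(1).
\]
By orthogonality of the characters of $\Z_n$, the processes $\Lambda_k$,
$0<k<n/2$, are independent copies of $\Lambda$, and they are independent of
$\sum_j\Xi_j$. The multivariate central limit theorem gives a centred Gaussian limit
with covariance
\begin{equation}\label{eq:cov2}
2\,\E\big[f_s^\circ(\Lambda(s))g_t^\circ(\Lambda(t))\big]
+b_f(s)b_g(t)\Cov\big(X(s)^2,X(t)^2\big).
\end{equation}

If $v(t)>0$, then $f_t^\circ$, $\partial_1f_t^\circ$ and $\Delta f_t^\circ$ have mean
zero under $\gamma_{v(t)}$. This says that $f_t^\circ$ is orthogonal to $1$, $\Re z$
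and $|z|^2$. The conditional expectations of $\Re\Lambda(s)$ and $|\Lambda(s)|^2$
given $\Lambda(t)=z$ lie in the span of these three functions. So
$f_t^\circ(\Lambda(t))$ is uncorrelated with $\Re\Lambda(s)$ and $|\Lambda(s)|^2$ for
all $s$. This also holds if $v(t)=0$, since then $f_t^\circ(\Lambda(t))=0$. Moreover
\begin{gather*}
\Cov\big(\Re\Lambda(s),\Re\Lambda(t)\big)=\tfrac12r(s,t),\qquad
\Cov\big(|\Lambda(s)|^2,|\Lambda(t)|^2\big)=r(s,t)^2,\\
\Cov\big(\Re\Lambda(s),|\Lambda(t)|^2\big)=0.
\end{gather*}
Hence the first term of \eqref{eq:cov2} equals
\[
2\Cov\big(f_s(\Lambda(s)),g_t(\Lambda(t))\big)
-a_f(s)a_g(t)r(s,t)-2b_f(s)b_g(t)r(s,t)^2 .
\]
As $g_t(z)=g_t(\bar z)$, this gives \eqref{eq:cov}.
\end{proof}

\section{Proof of Theorem \ref{thm:process}}\label{sec:process}

For a function $W$ on $I$, let $\Omega_\tau(W)=\sup_{|s-t|\le\tau}|W(s)-W(t)|$. We
call a sequence of bounded processes $W_n$ \emph{equicontinuous} if
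\[
\lim_{\tau\to0}\limsup_{n\to\infty}\P\big(\Omega_\tau(W_n)>\epsilon\big)=0
\quad\text{for all }\epsilon>0.
\]
We call it \emph{tight} if in addition $\sup_I|W_n|$ is bounded in probability.
Tightness is preserved by sums and by multiplication by a continuous deterministic
function. We use two known results.

\begin{result}[{\cite[Theorems 1.5.4, 1.5.7 and Addendum 1.5.8]{VW}}]\label{res:VW}
If $W_n$ is equicontinuous and its finite dimensional distributions converge, then
the limit has a continuous version, and $W_n$ converges to it weakly in
$\ell^\infty(I)$.
\end{result}

The second is a special case of Ossiander's bracketing central limit theorem
\cite{Os}; see also \cite[Theorem 2.5.6]{VW}. Its hypothesis makes the $L^2$
bracketing numbers grow at most polynomially.

\begin{result}\label{res:Os}
Let $\xi_1,\xi_2,\ldots$ be independent copies of a jointly measurable, square
integrable process $\xi$ on $I$. Suppose that for some $\theta>0$ and all
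sufficiently small boxes $J\subset I$,
\[
\E\sup_{s,t\in J}|\xi(s)-\xi(t)|^2\le C(\diam J)^\theta .
\]
Then the sequence $m^{-1/2}\sum_{i\le m}(\xi_i-\E\xi)$ is tight.
\end{result}

In view of \eqref{eq:decomp}, the theorem will follow from the next two
propositions.

\begin{proposition}\label{pro:gauss}
The sequences $Q_n$, $S_n$ and $U_n^\Gamma$ are tight.
\end{proposition}

\begin{proposition}\label{pro:equi}
The sequence $U_n$ is equicontinuous.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{pro:gauss}]
By \eqref{eq:A} and the Cauchy--Schwarz inequality, Result \ref{res:Os} applies to
$X_0^2$ and to $X_0X_1$ with $\theta=\beta/2$. The products $X_jX_{-j}$, $0<j<n/2$,
are independent, and the terms of $S_n$ with $2j=0$ are uniformly $o_{\P}(1)$. So
$Q_n$ and $S_n$ are tight, and the same holds for Gaussian entries. The process
$\Gamma_0$ and the functions $a_f,b_f,c_f$ are continuous. By \eqref{eq:decomp}, it
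now suffices to prove that $w_f^\Gamma$ is tight.

Uniformly in $t$,
\[
w_f^\Gamma(t)=\frac2{\sqrt n}\sum_{0<k<n/2}
\big\{f_t(\Lambda_k(t))-\E f_t(\Lambda(t))\big\}+o_{\P}(1).
\]
We verify the hypothesis of Result \ref{res:Os} for $\xi(t)=f_t(\Lambda(t))$. Let
$J$ be a small box, $t_0\in J$ and $\epsilon=(\diam J)^{\beta/16}>\diam J$. The event
$B=\{\sup_{t\in J}|\Lambda(t)-\Lambda(t_0)|\ge\epsilon\}$ has probability at most
$C(\diam J)^{\beta/4}$. Also
\[
\sup_{s,t\in J}|\xi(s)-\xi(t)|
\le\osc_\epsilon f(t_0,\Lambda(t_0))+Ce^{C\sup_I|\Lambda|}\mathbf 1_B .
\]
By Fernique's theorem and the Cauchy--Schwarz inequality, the second moment of the
last term is at most $C(\diam J)^{\beta/8}$.

If $v>0$ on $I$, then $p_{v(t_0)}(z)\le Ce^{-c|z|^2}$ for all $z$. So (i) and (ii)
bound the second moment of the first term by $C\epsilon^\alpha$. If $\min v=0$, the
same bound on the density holds for $|z|\ge\rho$, while
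$\osc_\epsilon f(t_0,z)\le C\epsilon$ for $|z|\le\rho$ by (iii). We again obtain
$C\epsilon^\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:equi}]
Fix $\tau,\epsilon>0$. Let $\mathcal P$ be the set of ordered pairs $(s,t)\in\T^2$
with $|s-t|\le2\tau$. With $\theta=(\log n)^2$, define for $u\in\R^{\T}$
\[
\Sigma(u)=\frac1\theta\log\sum_{(s,t)\in\mathcal P}e^{\theta(u_s-u_t)}.
\]
Since $|\mathcal P|\le n^C$,
\begin{equation}\label{eq:softmax}
0\le\Sigma(u)-\max_{(s,t)\in\mathcal P}|u_s-u_t|\le C/\log n .
\end{equation}
Draw $(s,t)\in\mathcal P$ with probability proportional to $e^{\theta(u_s-u_t)}$.
The derivatives of $\Sigma$ of order $p$ are $\theta^{p-1}$ times the joint
cumulants of the coordinates of the random vector
$\mathbf 1_{\{s\}}-\mathbf 1_{\{t\}}$. This vector has $\ell^1$ norm at most two, so
the moduli of these cumulants sum to at most a constant depending on $p$.

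Fix a smooth $\vartheta$ with
$\mathbf 1_{[2\epsilon,\infty)}\le\vartheta\le\mathbf 1_{(\epsilon,\infty)}$. Lemma
\ref{lem:swap} applies to $\Psi=\vartheta\circ\Sigma$ with $I_0=\emptyset$ and
$K=C_\epsilon(\log n)^4$. Together with Proposition \ref{pro:reduce},
\eqref{eq:gaussreduce} and \eqref{eq:softmax}, it yields
\begin{align*}
\P\big(\Omega_\tau(U_n)>3\epsilon\big)
&\le\E\Psi\big((F_t(\bY(t)))_{t\in\T}\big)+o(1)\\
&=\E\Psi\big((F_t(\bG(t)))_{t\in\T}\big)+o(1)\\
&\le\P\big(\Omega_{2\tau}(U_n^\Gamma)>\epsilon/2\big)+o(1).
\end{align*}
Let $n\to\infty$ and then $\tau\to0$, and use Proposition \ref{pro:gauss}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:process}]
The functions $a_f,b_f,c_f$ are continuous by Lemma \ref{lem:smooth}. By
\eqref{eq:decomp} and the two propositions, $w_f-a_fX_0$ is equicontinuous. Theorem
\ref{thm:joint} and Result \ref{res:VW} give the first assertion.

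Under the additional hypotheses, $X_0$ and $w_f-a_fX_0$ are c\`adl\`ag. The first
has a fixed law, and the second is tight in the above sense. So the pair is tight
in $D(I)\times D(I)$, and by Theorem \ref{thm:joint} it converges to $(X,N_f)$. The
map $(x,y)\mapsto a_fx+y$ is continuous at every pair with $y$ continuous. Hence
$w_f\toD a_fX+N_f$ in $D(I)$. On $C(I)$ the Skorokhod and uniform topologies agree,
which gives the last assertion.
\end{proof}

\section{Proof of Theorem \ref{thm:necessary}}\label{sec:necessary}

In this section $x_j=X_j(t)$ has mean zero and variance $v\in(0,\infty)$, and no
higher moment is assumed. We need the law of large numbers for the spectrum.

\begin{result}[{\cite[Theorem 1]{Me}}]\label{res:LLN}
If the $x_j$ are i.i.d.\ real variables with mean zero and variance
$v\in(0,\infty)$, then $n^{-1}\sum_kh(\lambda_k(x))\to\gamma_v(h)$ in probability for
every bounded continuous $h$.
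\end{result}

\begin{proof}[Proof of Theorem \ref{thm:necessary}]
Put $b=\gamma_v(\partial\bar\partial f)=\frac14\gamma_v(\Delta f)\ne0$ and
\[
T(x)=G_0(f;x)-\frac b{\sqrt n}\sum_jx_j^2 .
\]
Let $x^j$ be $x$ with its $j$-th coordinate replaced by zero. Fix $K$ with
$\P(|x_0|\le K)\ge1/2$. On $\{|x_j|\le K\}$, Taylor's formula and \eqref{eq:G} give
\[
T(x)-T(x^j)=n^{-1/2}(x_jp_j+x_j^2q_j)+O(K^3/n),
\]
where
\[
p_j=2\Re G_j(\partial f;x^j),\qquad
q_j=\frac{\Re G_{2j}(\partial^2f;x^j)+G_0(\partial\bar\partial f;x^j)}{\sqrt n}-b .
\]
Replacing $x^j$ by $x$ changes each $G_l$ here by at most $C|x_j|$. So Parseval's
identity and Result \ref{res:LLN} give
\[
\frac1n\sum_j\E p_j^2\le C,\qquad\frac1n\sum_j\E q_j^2\to0 .
\]

Let $\mathcal B$ be the $\sigma$-field generated by the variables
$x_j\mathbf 1_{\{|x_j|>K\}}$. Given $\mathcal B$, the coordinates with $|x_j|\le K$
are independent and the others are fixed. We apply the Efron--Stein inequality
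conditionally, and then use the independence of $x_j$ and $p_j$:
\begin{equation}\label{eq:condvar}
\E\Var(T\mid\mathcal B)\le\sum_j\E\big[(T(x)-T(x^j))^2;\,|x_j|\le K\big]
\le C_0+o(1).
\end{equation}
Here $n\to\infty$ with $K$ fixed, and $C_0$ does not depend on $K$.

Let $x'$ be a conditionally independent copy of $x$ given $\mathcal B$. Then $x'$ has
the law of $x$, the pairs $(x_j,x_j')$ are i.i.d., and
\[
\frac b{\sqrt n}\sum_j\big(x_j^2-(x_j')^2\big)
=\big\{G_0(f;x)-G_0(f;x')\big\}-\big\{T(x)-T(x')\big\}.
\]
By the assumed tightness and \eqref{eq:condvar}, there is a number $u$, independent
of $K$, such that for large $n$ the right side exceeds $u$ in modulus with
probability at most $1/2$. The summands on the left are bounded and centred. So the
left side converges in distribution to $N(0,b^2s_K^2)$, where
\[
s_K^2=2\,\P(|x_0|\le K)\Var\big(x_0^2\,\big|\,|x_0|\le K\big)
\ge2\,\E\big[x_0^4;|x_0|\le K\big]-4v^2 .
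\]
It follows that $s_K$ is bounded in $K$. Hence $\E x_0^4<\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Regard $X$ as an entry process on $I\times[-\pi/2,\pi/2]^2$ that does not depend on
the two new coordinates $\theta_1,\theta_2$. Take
\[
f_{(t,\theta_1,\theta_2)}(z)
=\mathbf 1\{\arctan\Re z\le\theta_1,\ \arctan\Im z\le\theta_2\}.
\]
Its oscillation at scale $\epsilon$ vanishes unless
$|\arctan\Re z-\theta_1|\le2\epsilon$ or $|\arctan\Im z-\theta_2|\le2\epsilon$. Since
$e^{-|z|}\le C(1+(\Re z)^2)^{-1}(1+(\Im z)^2)^{-1}$, condition (ii) holds with
$\alpha=1$. By Theorem \ref{thm:process}, $\sqrt n\sup_tD_n(t)\le\sup|w_f|$ is tight.
This covers L\'evy processes with four moments.

Conversely, let $X$ be a centred L\'evy process with $\E X(1)^2=1$, and suppose that
$\sqrt nD_n(t)$ is tight for some $t>0$. Choose $f\in C_c^\infty$ with
$\gamma_t(\Delta f)\ne0$. Integration by parts gives
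$|w_f(t)|\le\sqrt nD_n(t)\|\partial_1\partial_2f\|_1$. By Theorem
\ref{thm:necessary}, $\E X(t)^4<\infty$. For a L\'evy process this is equivalent to
$\E X(1)^4<\infty$.
\end{proof}

\end{document}
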